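# Exponential Lower Bounds for All Monotone Reweighted ℓ₁ Algorithms on Linear Equalities and Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fung and Mangasarian seek a sparsest solution of a bounded linear system by solving finitely many weighted ℓ₁ problems, starting from a minimal ℓ₁ solution. We construct systems with $n$ variables and $O(n)$ constraints on which the ℓ_p problem has, for every $0<p\le 1/2$, a single local minimizer, with one nonzero component. Suppose only that smaller components of the current iterate never receive smaller weights. Then the first $2^{\Omega(n)}$ iterates from the ℓ₁ solution have no zero component, even if the weights are chosen with full knowledge of the system. On a related system, every such algorithm that returns vertices and weights equal components equally must visit every vertex to reach the sparsest solution. For algorithms that return vertices, a superpolynomial bound persists when the weights depend monotonically on the last $n^{1-\epsilon}$ iterates.

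**Keywords:** ℓ₀ minimization, reweighted ℓ₁ minimization, successive linearization, lower bounds

## 1. Introduction

Let $X\subset R^n$ be the solution set, assumed nonempty, of

$$Ax=a,\quad Bx\ge b,\quad \|x\|_\infty\le 1. \tag{1}$$

Fung and Mangasarian [5] showed that a point of $X$ with the fewest nonzero components also solves

$$\min_{x\in X}\ f(x)=\sum_{j=1}^n\varphi(|x_j|) \tag{2}$$

for $\varphi(t)=t^p$ and a sufficiently small $p$. Their successive linearization algorithm (SLA) starts at a minimal ℓ₁ solution and repeatedly solves

$$\min_{x\in X}\ w^\top|x|, \tag{3}$$

with weights obtained by linearizing $\varphi$ at the current point. It terminates because it never repeats a vertex [11].

Much work on such methods concerns the choice of weights. Proposals include logarithmic penalties [3], varying smoothing parameters [4], general concave merit functions [16], thresholds [15] and weights based on rank [7]. All give a smaller component at least the weight of a larger one. We show that this property alone can force exponentially many linear programs, even when (2) has no spurious local minimizer. No complexity assumption is needed. Some restriction on the weights is unavoidable, since placing zero weight on the support of a sparsest solution and unit weight elsewhere finds one in a single step.

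Earlier positive results include convergence guarantees [1] and improved recovery thresholds for random systems [8]. For the special constraints $Ax=a$, $x\ge0$, every vertex is a local ℓ_p minimizer [6]. The closest lower bounds concern other algorithms. Klee and Minty [9] made the simplex method visit every vertex. Vattani [14] gave an exponential bound for $k$-means, and we borrow his idea of geometrically growing gadgets that restart smaller ones. Bounds valid for every pivot rule are known for binary local search [12] and for the active-set method in convex quadratic maximization [2]. Those methods move locally, whereas (3) optimizes over all of $X$. We know of no published exponential bound that covers all choices of penalty. Our result on memory adapts the pebbling arguments of Tompa [13] and of Lengauer and Tarjan [10].

Section 2 defines the class of algorithms and Section 3 gives a general construction. Section 4 shows that the vertex count is attained exactly. Section 5 allows arbitrary ties and nonvertex solutions of (3). Section 6 treats weights that depend on several iterates, and Section 7 concludes.

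Our notation is as follows. The vector of ones is $e$, and scalar functions act on vectors componentwise. A vertex $v>0$ of $X$ is *stationary* if $\nabla f(v)^\top(x-v)\ge0$ for all $x\in X$. All sets $X$ constructed below lie in the nonnegative orthant, so the objective of (3) is $w^\top x$.

## 2. Monotone Reweighting and Benign Systems

**Algorithm 1 (Monotone Reweighting with Memory $\mu$).** *Let $x^0$ solve (3) with $w=e$. At step $i$, call the last $\mu$ of the iterates $x^0,\dots,x^i$ remembered, or all of them if there are fewer. Choose any nonzero $w\ge0$ such that*

$$|x_j|<|x_l|\ \text{ for every remembered } x\quad\Longrightarrow\quad w_j\ge w_l. \tag{4}$$

*Let $x^{i+1}$ be any solution of (3).*

A sequence obtained in this way is a *run*. It is a *vertex run* if all its iterates are vertices of $X$. Weights are *functional* if $w=\psi_i(|x^i|)$ for a nonincreasing function $\psi_i$, which may change arbitrarily with $i$. Functional weights satisfy (4) with $\mu=1$.

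A lower bound would mean little if the sparsest solution could not be reached at all. We therefore require that the usual penalties do reach it.

Fix an integer $K\ge50$ and put $\rho=1/(2n)$. A continuous, increasing, strictly concave function $\varphi$ on $[0,1]$ is *$K$-regular* if it is twice continuously differentiable on $I=[1/(10n),1/n]$ and

$$\frac1K\le-\frac{\rho\,\varphi''(u)}{\varphi'(t)}\le K\qquad\text{for all }t,u\in I. \tag{5}$$

For $\varphi(t)=(t+\epsilon)^p$ with $0<p<1$ and $\epsilon\ge0$, the ratio in (5) equals

$$(1-p)\Big(\frac{t+\epsilon}{u+\epsilon}\Big)^{1-p}\frac{\rho}{u+\epsilon}\ \in\ \Big[\frac{1-p}{20(1+n\epsilon)},\,50\Big].$$

The same formula with $p=0$ covers $\log(t+\epsilon)$ for $\epsilon>0$. In particular, $t^p$ is $50$-regular for every $0<p\le1/2$.

We call system (1) *$K$-benign* if the following hold.

- One vertex $x^*$ of $X$ has a single nonzero component, and every other point of $X$ is strictly positive.
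- For every $K$-regular $\varphi$, the point $x^*$ is the only local minimizer of (2), and no other vertex is stationary.

On such a system, successive linearization with a fixed $K$-regular penalty and vertex solutions reaches $x^*$ from every starting vertex, because $f$ decreases strictly until it does.

Each system below has $O(n)$ constraints, with rational coefficients computable in time polynomial in $n$ and $\log K$.

## 3. Construction of a Linear System from a Signal Model

We store information in the differences between pairs of components. Under (4), widening such a difference can be rewarded only if it already has the right sign.

A *model* consists of the following data.

- A polytope $Y\subset R^r$, given by $O(r)$ linear constraints, whose vertices are 0/1 vectors. These vertices are the *states*.
- Linear *signals* $z_1(y),\dots,z_d(y)$, with $d\ge3$, and a linear *cost* $\kappa(y)$. On $Y$ they satisfy $0\le z_s\le3$, $z_d\le1$ and $|\kappa|\le2^d$.
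- Thresholds $\theta_s\in[0,1/16]$ and a tolerance $\omega\in(0,1/8]$.

Put

$$n=2d+r,\quad M=16K,\quad \Gamma=KM^{2d},\quad \alpha_s=\tfrac12M^{s-d},\quad \nu=\tfrac14M^{-2d},\quad \sigma=\nu\omega/r.$$

Define an injective affine map $y\mapsto x(y)\in R^n$ by

$$\begin{aligned}
x_s^\pm&=\rho\,\big(1\pm\alpha_s(z_s-\theta_s)\big), && s=1,\dots,d-1,\\
x_d^\pm&=\rho\,\big(\tfrac78+\nu\kappa\pm\alpha_d(z_d-\theta_d)\big),\\
x_l^\circ&=\rho\,(1+\sigma y_l), && l=1,\dots,r.
\end{aligned} \tag{6}$$

We call $x(Y)$ the *base*. Let $L=n-\frac14+M^{-2}$, and let $x^*$ have the single nonzero component $x_d^+=\rho L$. Our feasible set $X$ is the convex hull of the base and $x^*$.

To write $X$ in the form (1), introduce the linear forms

$$\tau=\frac{x_1^++x_1^-}{2\rho},\qquad y_l=\frac{x_l^\circ/\rho-\tau}{\sigma}.$$

Since $\tau=1$ on the base and $\tau=0$ at $x^*$, the set $X$ is a pyramid. Its vertices are $x^*$ and the images of the states. It is described by $0\le\tau\le1$, the constraints of $Y$ with right-hand sides multiplied by $\tau$, and the equations

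$$x=x(y)+(1-\tau)(x^*-x(0)).$$

On $Y$, both $|\nu\kappa|$ and $\sigma e^\top y$ are at most $M^{-3}$. Hence every base point satisfies

$$\rho/3<x_j<3\rho/2\ \text{ for all } j,\qquad 0<\rho L-e^\top x<2\rho M^{-2}. \tag{7}$$

Its components other than $x_d^\pm$ lie between $0.99\rho$ and $1.01\rho$, so its smallest component is one of $x_d^\pm$. The bound $\|x\|_\infty\le1$ holds throughout $X$, and every point of $X$ except $x^*$ is positive.

Let $w\ge0$ be nonzero, with a largest component among $w_d^\pm$, and put $W=w_d^++w_d^-$. Substituting (6) gives $w^\top x(y)=\text{const}+\rho\nu W\,J(y)$, where

$$J(y)=\kappa(y)-c^\top z(y)+E(y),\qquad c_s=\frac{\alpha_s(w_s^--w_s^+)}{\nu W}. \tag{8}$$

Here $E(y)=\sigma\sum_lw_l^\circ y_l/(\nu W)$ lies in $[0,\omega]$ for $y\in Y$.

**Lemma 1 (Properties of the Construction).**

*(i) If $w_d^+$ is a largest component of $w$, every solution of (3) is a convex combination of points $x(g)$ for states $g$ that minimize $J$ on $Y$.*

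*In (ii) and (iii), let $\varphi$ be $K$-regular, let $g$ be a state and let $w=\nabla f(x(g))$.*

*(ii) We have $c_s=\gamma_sM^{2s}(z_s(g)-\theta_s)$ with $\gamma_s\in[1/K,K]$. In particular, $|c_s|\le\Gamma|z_s(g)-\theta_s|$.*

*(iii) Let $g'$ be a state with $\kappa(g')\le\kappa(g)+3$. Suppose that $z_s(g)\ge\frac12$ and $z_s(g')\ge z_s(g)+\frac12$ for some $s$. Suppose also that each $t>s$ has $z_t(g')=z_t(g)$ or $z_t(g)=\theta_t$. Then $J(g')<J(g)$.*

*(iv) Call $g$ improvable if, for every $K$-regular $\varphi$, these weights give $J(g')<J(g)$ for some state $g'$. If $z_d(g)\ge\frac12$, then $w^\top x^*<w^\top x(g)$. If all states with $z_d<\frac12$ are improvable, the system is $K$-benign.*

**Proof.** (i) By (7), every base point has $w^\top x\le w_d^+e^\top x<w^\top x^*$. So all solutions lie in the base, where (8) applies.

(ii) The largest weight belongs to a smallest component, so (8) applies. The mean value and intermediate value theorems give $u,t\in I$ with

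$$w_s^--w_s^+=-2\rho\varphi''(u)\,\alpha_s(z_s(g)-\theta_s),\qquad W=2\varphi'(t).$$

Now use (5) and $\alpha_s^2/\nu=M^{2s}$.

(iii) Signals above $s$ contribute nothing to $J(g)-J(g')$. By (ii),

$$J(g)-J(g')\ \ge\ \frac{M^{2s}}{8K}-9K\sum_{t<s}M^{2t}-3-\omega\ \ge\ (32K-18K)M^{2s-2}-4\ >\ 0.$$

(iv) If $z_d(g)\ge\frac12$, then $\alpha_d(z_d(g)-\theta_d)\ge7/32$. Thus $x_d^+$ is the largest component of $x(g)$, and $w_d^+$ is the smallest weight. The calculation in (ii) gives $w_d^--w_d^+\ge W/(5K)$. By (7),

$$w^\top x(g)-w^\top x^*\ \ge\ (w_d^--w_d^+)\frac\rho3-\frac{2\rho w_d^+}{M^2}\ \ge\ \rho W\Big(\frac1{15K}-\frac2{M^2}\Big)>0.$$

If the remaining states are improvable, no base vertex is stationary, so none is a local minimizer. Since $f$ is strictly concave, all its local minimizers are vertices. Only $x^*$ is left. ■

We call signal $s$ *off* at a base point if $z_s<\theta_s$, and *on* otherwise. An off signal has $x_s^+<x_s^-$. If signal $d$ is off, $x_d^+$ is strictly smaller than every other component. Condition (4) therefore has the following consequence.

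**Lemma 2 (Off Signals Are Not Rewarded).** *Suppose that all remembered iterates lie in the base and have signal $d$ off. Then Lemma 1(i) applies, and $c_s\le0$ for every signal that is off at all remembered iterates. For the initial weights $w=e$, Lemma 1(i) applies with $c=0$.*

## 4. A System on Which Every Vertex Must Be Visited

Our first two models are built from *modes* and *switches*. Each switch is available in certain modes. A state consists of one mode and any set of switches available in it. Its signals and cost are the sums of their contributions, with unlisted contributions equal to zero.

The polytope $Y$ has one nonnegative coordinate for each mode and each switch. The mode coordinates sum to 1. A switch coordinate is at most the sum of the coordinates of the modes in which it is available.

This polytope is the convex hull of the incidence vectors of the states. Indeed, given $y\in Y$, draw a mode with the probabilities specified by $y$. Then use each available switch with probability equal to its coordinate divided by its upper bound. The resulting random state has mean $y$.

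**Proposition 1 (The Vertex Count Is Attained).** *For every $m\ge1$ there is a $K$-benign system with $n=7m+2$ variables and exactly $2^{m+1}$ vertices $v_0,\dots,v_N=x^*$, such that $v_0$ is the unique minimal ℓ₁ solution and, for every $i<N$:*

*(a) for any functional weights at $v_i$, every vertex solving (3) is among $v_0,\dots,v_{i+1}$;*

*(b) for any $K$-regular $\varphi$, the unique solution of (3) with $w=\nabla f(v_i)$ is $v_{i+1}$.*

*Consequently, every vertex run with functional weights that reaches $x^*$ visits all vertices of $X$.*

**Proof.** Take $d=2m+1$, $\theta=0$, $\omega=1/8$ and the following model.

| Item | Signals | Cost |
|---|---|---|
| Mode $R_j$, $1\le j\le m+1$ | $z_{2j-1}=1$, and $z_{2l}=2$ for $l<j$ | $2^j-2$ |
| Mode $S_j$, $1\le j\le m$ | $z_{2j-1}=2$, $z_{2j}=1$ | $2^j-1$ |
| Switch $l$, $2\le l\le m$ | $z_{2l}=2$ | $2^l$ |

Switch $l$ is available in $R_j$ and $S_j$ when $j<l$. Thus $r=3m$. We call $j$ the *level* of a state in mode $R_j$ or $S_j$.

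The *count* of a state is the integer $k$ whose $l$-th binary digit, of value $2^{l-1}$, is 1 exactly when $z_{2l}>0$. For each $0\le k<2^m$ there is one $R$-state of count $k$. Its level is the position of the lowest zero digit of $k$, and its cost is $2k$. For each $1\le k<2^m$ there is one $S$-state of count $k$. Its level is the position of the lowest nonzero digit, and its cost is $2k-1$.

Let $g_i$ be the state of cost $i$ and put $v_i=x(g_i)$, for $0\le i\le N-1=2^{m+1}-2$. Only $g_{N-1}$ has $z_d>0$. Lemma 1(i) with $w=e$ shows that $v_0$ is the unique ℓ₁ solution.

(a) We may assume $i<N-1$. Then $x_d^+=x_d^-$ are the smallest components of $v_i$, so Lemma 1(i) applies. Functional weights give $c\ge0$, with $c_s=0$ whenever $z_s(g_i)=0$.

Let $g$ be a state of cost greater than $i+1$, and let $j$ be its level. Its count $k$ exceeds the count of $g_i$. Let $l$ be the highest digit in which the two counts differ. Then $z_{2l}(g)>0$ and $c_{2l}=0$. We distinguish two cases.

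- If $c_{2j-1}=0$, let $g'$ be the $R$-state of count $k-2^{l-1}$.
- If $c_{2j-1}>0$, then $g_i$ also has level $j$. If $l\le j$, the two states would use the same switches and their costs would differ by at most 1. Hence $l>j$, and we let $g'$ be $g$ without switch $l$.

In both cases $c^\top z(g')\ge c^\top z(g)$ and $\kappa(g')\le\kappa(g)-1$. So $J(g')<J(g)$, and $x(g)$ does not solve (3).

(b) Let $i<N-1$. If $g_i$ has mode $R_j$, passing to $g_{i+1}$ raises signal $2j-1$ from 1 to 2. If it has mode $S_j$, the same happens to signal $2j$. In either case, any higher signal that changes is zero at $g_i$, so Lemma 1(iii) applies. By Lemma 1(iv), the system is $K$-benign and

$$\nabla f(v_i)^\top(v_{i+1}-v_i)<0\qquad\text{for all } i<N.$$

Concavity now gives $f(v_0)>\dots>f(v_N)$. For $h\le i$ it also gives

$$\nabla f(v_i)^\top(v_h-v_i)\ge f(v_h)-f(v_i)\ge0.$$

Together with (a), this leaves $v_{i+1}$ as the only optimal vertex. ■

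**Example 1 (Illustration of Proposition 1).** For $m=2$ the states are as follows.

| | $g_0$ | $g_1$ | $g_2$ | $g_3$ | $g_4$ | $g_5$ | $g_6$ |
|---|---|---|---|---|---|---|---|
| $z_1$ | 1 | 2 | 0 | 0 | 1 | 2 | 0 |
| $z_2$ | 0 | 1 | 2 | 0 | 0 | 1 | 2 |
| $z_3$ | 0 | 0 | 1 | 2 | 0 | 0 | 0 |
| $z_4$ | 0 | 0 | 0 | 1 | 2 | 2 | 2 |
| $z_5$ | 0 | 0 | 0 | 0 | 0 | 0 | 1 |

At $g_3$, only $z_3$ and $z_4$ can be rewarded. The states $g_4,g_5,g_6$ agree in these signals and $g_4$ is the cheapest of them. No penalty can therefore skip $g_4$.

The SLA of [5] differs slightly from Algorithm 1 because it uses a floor $\delta>0$. It minimizes $w^\top\max(|x|,\delta e)$ with $w=\max(|x^i|,\delta e)^{p-1}$, and stops when $x^i$ itself is optimal. By [5, Proposition 2], it stops after finitely many steps, with $e^\top\max(|x^i|,\delta e)^p$ decreasing strictly until then.

**Corollary 1 (Behavior of the SLA).** *Let $0<p\le1/2$ and $0<\delta\le1/(6n)$. On the system of Proposition 1, the SLA generates $v_0,\dots,v_{N-1}$ and stops at none of them. If $\delta\le(12n)^{-2}$, it stops at a point with exactly one component larger than $\delta$.*

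**Proof.** The floored objective is at least $w^\top x$. By (7), equality holds on and near the base. The first claim thus follows from Proposition 1(b).

The final point $\hat x$ has $f(\hat x)<f(v_{N-1})$, and $f(v_{N-1})$ is the minimum of $f$ on the base. Hence $\hat x=\tau\bar x+(1-\tau)x^*$ with $\bar x$ in the base and $\tau<1$. If all components of $\hat x$ exceeded $\delta$, then $\tau>0$ and the derivative of $f$ along this segment would vanish at $\hat x$. Concavity would give $f(\hat x)\ge f(\bar x)$, a contradiction.

It follows from (7) that $\tau\le6n\delta$. For $\delta\le(12n)^{-2}$ this gives $\hat x_d^+\ge2/5$, while all other components are below $5\delta$. If one of them exceeded $\delta$, moving in the direction $x^*-\bar x$ would change the floored objective at a rate of at most

$$\tfrac12(2/5)^{p-1}-\frac{(5\delta)^{p-1}}{6n}<0.$$

This contradicts the stopping rule. ■

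## 5. Lower Bound for Arbitrary Solutions of the Linear Programs

Proposition 1 does not cover an algorithm that weights equal components differently. Nor does it cover one that creates ties in (3) and returns a mixture of vertices, keeping the signals of all of them. Our principal result allows both.

**Proposition 2 (Exponential Bound for Every Run with Memory One).** *For every $m\ge1$ there is a $K$-benign system with $n=11m+5$ variables such that, in every run of Algorithm 1 with $\mu=1$, all components of $x^0,\dots,x^{2^m}$ exceed $1/(6n)$.*

**Proof.** Let $d=2m+1$ and $\Lambda=100\Gamma$. For $1\le j\le m+1$ put $\eta_j=\Lambda^{-2j}$ and $\epsilon_j=\Lambda\eta_j$. Take $\theta_s=2\eta_{\lceil s/2\rceil}$ and $\omega=\eta_{m+1}$.

There are two kinds of switch. *Hold* $s$, for $s\le d$, adds 1 to $z_s$ and costs 1. *Probe* $s$, for $s<d$, adds $\eta_{\lceil s/2\rceil}$ to $z_s$ and costs nothing. The modes are as follows.

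| Mode | Signals | Cost | Available holds | Probes |
|---|---|---|---|---|
| $F$ | none | $0$ | all | all |
| $R_j$, $1\le j\le m+1$ | $z_{2j-1}=\frac12$, and $z_{2l}=1$ for $l<j$ | $j-1-\epsilon_j$ | signals not set by the mode | all |
| $C_j$, $1\le j\le m$ | $z_{2j-1}=2$ | $2$ | $s>2j$ | all |
| $S_j$, $1\le j\le m$ | $z_{2j-1}=2$, $z_{2j}=\frac12$ | $2-\epsilon_j$ | $s>2j$ | none |

Thus $r=7m+3$. Write $h(g)$ for the signal vector of $g$ without its probes. The cost is $e^\top h$ in modes $F$ and $C_j$, and $e^\top h-\frac12-\epsilon_j$ in modes $R_j$ and $S_j$.

*Step 1: the system is benign.* By Lemma 1(iv), it suffices to improve each state $g$ with $z_d(g)=0$.

- Suppose $g$ has mode $R_j$ or $S_j$, and let $s$ be the signal with $h_s=\frac12$. Take the $F$-state with the same probes, the same $h$ above $s$, $h_s=1$, and $h=0$ below $s$. Lemma 1(iii) applies.

- Suppose $g$ has mode $F$. Let $j$ be least with $h_{2j}=0$, or let $j=m+1$ if there is no such index. If $h_{2j-1}=1$, then $j\le m$. Pass to mode $C_j$, keeping the probes and the holds above $2j$, and apply Lemma 1(iii). If $h_{2j-1}=0$, pass to the $R_j$-state whose signals differ only by the addition of $\frac12$ to $z_{2j-1}$. By Lemma 1(ii), $J$ changes by at most $-\epsilon_j+\Gamma\eta_j+\omega<0$.

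- Suppose $g$ has mode $C_j$. Pass to mode $S_j$ with the same holds. Signals $s\le2j-2$ are off at $g$, so removing their probes does not increase $-c^\top z$. Removing the other probes increases it by at most $3\Gamma\sum_{l\ge j}2\eta_l\le12\Gamma\eta_j$. Hence $J$ changes by at most $-\epsilon_j+13\Gamma\eta_j+\omega<0$.

*Step 2: optimal states.* Consider a step to which Lemma 2 applies, and call a state optimal if it minimizes $J$. We claim that

$$g\text{ optimal and }h_s(g)\ge1\quad\Longrightarrow\quad c_s>\tfrac14. \tag{9}$$

Suppose $c_s\le\frac14$. If $g$ uses hold $s$, removing that hold lowers $J$ by at least $\frac34-\omega$.

Otherwise $h_s$ is set by the mode, and all other entries of $h$ lie in $[0,1]$. Some convex combination of $F$-states then has the same probes and the same $h$, except that entry $s$ is zero. Passing to it changes $J$ by at most

$$-(1-c_s)h_s(g)+\tfrac12+\epsilon_1+\omega<0.$$

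Both cases contradict optimality, which proves (9).

A probe alone leaves a signal below its threshold. So if signal $s$ is on at the new iterate, some optimal state has $h_s>0$. Combining this with (9) gives

$$s\text{ on at the new iterate and }c_s\le\tfrac14\quad\Longrightarrow\quad\text{some optimal state has }h_s=\tfrac12. \tag{10}$$

For $s\ge2$, a state with $h_s=\frac12$ has $h_{s-1}\ge1$. A second use of (9) yields

$$s\ge2\text{ and }c_{s-1},c_s\le\tfrac14\quad\Longrightarrow\quad s\text{ is off at the new iterate}. \tag{11}$$

In particular, signals $2,\dots,d$ are off at $x^0$.

*Step 3: how a signal turns on.* The following rules hold for every step from $x^i$ to $x^{i+1}$ covered by Lemma 2.

(A) If signal $2j-1$ turns on, then signals $2,4,\dots,2j-2$ are on at $x^i$.

(B) If signal $2j$ turns on, then signal $2j-1$ is on at $x^i$, and signals $2,3,\dots,2j-2$ are off at $x^{i+1}$.

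For (A), Lemma 2 and (10) give an optimal state in mode $R_j$. By (9), $c_{2l}>0$ for all $l<j$, so these signals are on at $x^i$.

For (B), we likewise obtain an optimal state $g$ in mode $S_j$, and signal $2j-1$ is on at $x^i$. For $s\le2j-2$, let $g'$ have mode $C_j$, the holds of $g$, and the single probe $s$. Since $c_{2j}\le0$,

$$0\le J(g')-J(g)\le\epsilon_j+\omega-c_s\eta_{\lceil s/2\rceil}.$$

As $\omega\le\epsilon_j$ and $\eta_{\lceil s/2\rceil}\ge\eta_{j-1}=\Lambda\epsilon_j$, we get $c_s\le2/\Lambda<\frac14$. Now (11) proves (B).

*Step 4: counting.* Let $i^*$ be the first index at which signal $d$ is on, with $i^*=\infty$ if there is none. By Lemma 2, all iterates up to and including that index lie in the base.

Let $i_0\le i_1\le i^*$. We claim that if signals $2,3,\dots,2j$ are off at index $i_0$, and signals $2,4,\dots,2j$ are on at index $i_1$, then $i_1-i_0\ge2^j-1$.

This is clear for $j=1$. For $j\ge2$, let $t$ be the first index after $i_0$ at which signal $2j$ is on. By (B) and induction, $i_1-t\ge2^{j-1}-1$. Also by (B), signal $2j-1$ turned on in a step from some $t'$ to $t'+1$ with $i_0\le t'<t$. By (A) and induction, $t'-i_0\ge2^{j-1}-1$. Adding these bounds proves the claim.

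If $i^*$ is finite, (A) shows that signals $2,4,\dots,2m$ are on at index $i^*-1$. Hence $i^*\ge2^m$, and (7) completes the proof. ■

## 6. Lower Bound for Reweighting with Memory

Weights may also be computed from a moving average of recent iterates, or from their componentwise maximum or minimum. Such weights satisfy (4) with $\mu>1$. We show that a limited memory does not give a polynomial bound either.

**Proposition 3 (Tradeoff Between Memory and Linear Programs).** *For all $m,\mu\ge1$ there is a $K$-benign system with $n=O(\mu m^2\log^2(2\mu m))$ variables such that, in every vertex run with memory $\mu$, all components of $x^0,\dots,x^{2^m}$ exceed $1/(6n)$.*

**Proof.** Let $\lambda$ be the least positive integer with $2^\lambda\ge8\mu(m\lambda+2)$. Put $D=2^\lambda$ and $H=m\lambda$. Then $\lambda=O(\log(2\mu m))$ and $D=O(\mu m\lambda)$.

Form a layered graph with nodes $(l,k)$, for $0\le l<H$ and $k$ an integer modulo $D$, together with a root $(H,0)$. For $l\ge1$, the *predecessors* of $(l,k)$ are $(l-1,2k)$ and $(l-1,2k+1)$. Nodes of layer 0 have none.

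There is one signal for each node, so $d=HD+1$. Number the signals by increasing layer, and take $\theta_s=1/(16\Gamma)$ and $\omega=1/8$.

A state is a walk that starts at the root and repeatedly passes to a predecessor. At each move, the predecessor not chosen may be *held*, which sets its signal to 2. The walk may stop at any node $u$, with one of three endings:

- $z_u=0$;
- $z_u=1$, with any subset of the predecessors of $u$ held;
- $z_u=2$, provided that $u$ is not the root.

All other signals are zero. An ending is *complete* if $z_u=1$ and all predecessors of $u$ are held. The cost is $e^\top z$, less $\frac32$ if the ending is complete.

The states are the paths from the root to a sink in an acyclic network with at most ten arcs leaving each node: four for moves and six for endings. Let $Y$ be its unit flow polytope, whose vertices are exactly these paths. Signals and cost are linear on $Y$, and $n\le12d$.

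*Step 1: the system is benign.* Consider a state with $z_d=0$ that stops at $u$. If $z_u=1$, change the ending to $z_u=2$ and apply Lemma 1(iii). Otherwise proceed as follows.

- If $z_u=0$, continue the walk to layer 0 without further holds and use a complete ending.
- If $z_u=2$ and the other predecessor of the previous node is held, stop at that previous node with a complete ending.
- If $z_u=2$ and that other predecessor is not held, walk to it instead, hold $u$, and continue as in the first case.

Each of these changes raises one signal from 0 to 1, leaves the others fixed, and lowers the cost by $\frac12$. By Lemma 1(ii), $J$ changes by at most $-\frac12+\frac1{16}+\omega<0$. So Lemma 1(iv) applies.

*Step 2: a run is a pebbling.* Let $i^*$ be the first index at which the root signal is positive. By Lemma 2, the iterates up to and including that index lie in the base. We may assume that $i^*$ is finite.

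For $0\le i\le i^*$, let $U_i$ be the set of nodes whose signal is positive at some iterate remembered at step $i$. Put $U_{-1}=\emptyset$. A state has at most $H+2$ positive signals, so $|U_i|\le D/8$.

Let $-1\le i<i^*$ and let $g$ be the state of $x^{i+1}$. Lemma 2 gives $c_v\le0$ for $v\notin U_i$. No such node is held in $g$, because releasing it would lower $J$ by at least $2-\frac32-\omega$.

Suppose next that $g$ stops at $u\notin U_i$ with $z_u>0$ and an incomplete ending. At most one predecessor of $u$ is held. If none is, change the ending to $z_u=0$. If one is, walk on to it and stop there with signal 2. Either change sets $z_u$ to zero, keeps the other signals, and lowers $J$ by at least $1-\omega$. This contradicts optimality.

Thus $U_{i+1}\setminus U_i$ contains at most one node, and the predecessors of that node lie in $U_i$. We say that it is *placed* at time $i+1$. Following predecessors downward gives:

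(P) If a path from $v$ down to $u$ avoids $U_i$, and $v$ is placed in the time interval $(i,i']$, then so is $u$.

*Step 3: counting.* Call a time interval *full for layer $l$* if at least $D/2$ distinct nodes of that layer are placed in it. The root has a path to every node of layer $H-\lambda$. By (P), the interval $(-1,i^*]$ is full for that layer.

Consider an interval that is full for a layer $l$ with $\lambda\le l<H$. It splits into two intervals, in each of which at least $D/4$ distinct nodes of layer $l$ are placed. Let $(i,i']$ be either part, and fix $D/4$ such nodes.

Exactly one path joins each node of layer $l$ to each node of layer $l-\lambda$. Every node lies on at most $D$ of these paths. Of the $D^2/4$ paths that start at our fixed nodes, at most $D|U_i|\le D^2/8$ therefore meet $U_i$. The others end in at least $(D^2/8)/(D/4)=D/2$ distinct nodes. By (P), the interval $(i,i']$ is full for layer $l-\lambda$.

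Repeating this argument gives $2^{m-1}$ disjoint intervals that are full for layer 0. Hence $i^*+1\ge2^{m-2}D$, so $i^*\ge2^m$. The result follows from (7). ■

Taking $\mu$ to be a large fixed power of $m$ shows that, for every $\epsilon>0$, there is $\gamma>0$ such that vertex runs with memory $n^{1-\epsilon}$ can all need $2^{n^\gamma}$ linear programs.

**Remark 1 (Limits of the Lower Bounds).** Suppose that some run reaches a given solution of an arbitrary system (1).

If $\mu=1$, some run reaches it within $n!$ steps. Indeed, each step admits a permutation that sorts $|x^i|$ upward and $w$ downward. If two steps share a permutation, the later weights are already admissible at the earlier iterate, and the run can be shortened. The exponent in Proposition 2 is therefore optimal up to a factor $O(\log n)$, whatever the number of constraints.

If $\mu\ge n^2$, some run reaches it within $n^2$ steps. To see this, consider the pairs $(j,l)$ with $|x_j|<|x_l|$ at all iterates so far. This set shrinks at most $\binom n2$ times. Delete every intermediate iterate that does not shrink it. The shorter sequence satisfies (4), with all its earlier iterates remembered. So the memory at which superpolynomial bounds cease lies between $n^{1-o(1)}$ and $n^2$.

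## 7. Conclusion and Outlook

Finite termination of the SLA cannot be sharpened to a polynomial bound. This remains so when the ℓ₀ and ℓ_p problems are equivalent for every $0<p\le1/2$ and the latter has a single local minimizer. From the ℓ₁ solution, no continuation in $p$, change of penalty or other monotone rule based on the current iterate reaches that minimizer of our system in fewer than $2^{\Omega(n)}$ steps.

The examples use inequalities and exponentially separated scales, so they do not conflict with the good behavior on random problems reported in [5]. We have not treated systems of equations alone, other starting points, or runs that combine memory with nonvertex solutions. It also remains to close the two gaps in Remark 1.

## References

1. F. S. Aktas and C. Kroer. Strongly convex maximization via the Frank-Wolfe algorithm with the Kurdyka-Łojasiewicz inequality. arXiv:2505.00221, 2025.
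2. E. Bach, Y. Disser, S. Huiberts, and N. Mosis. An unconditional lower bound for the active-set method in convex quadratic maximization. Preprint, 2025.
3. E. J. Candès, M. B. Wakin, and S. P. Boyd. Enhancing sparsity by reweighted ℓ₁ minimization. *Journal of Fourier Analysis and Applications*, 14:877–905, 2008.
4. S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via ℓ_q-minimization for $0<q\le1$. *Applied and Computational Harmonic Analysis*, 26:395–407, 2009.
5. G. M. Fung and O. L. Mangasarian. Equivalence of minimal ℓ₀ and ℓ_p norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. Data Mining Institute Report 11-02, University of Wisconsin, 2011.
6. D. Ge, X. Jiang, and Y. Ye. A note on the complexity of $L_p$ minimization. *Mathematical Programming*, 129:285–299, 2011.
7. X.-L. Huang, L. Shi, and M. Yan. Nonconvex sorted ℓ₁ minimization for sparse approximation. *Journal of the Operations Research Society of China*, 3:207–229, 2015.
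8. M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi. Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm. arXiv:1111.1396, 2011.
9. V. Klee and G. J. Minty. How good is the simplex algorithm? In O. Shisha, editor, *Inequalities III*, pages 159–175. Academic Press, 1972.
10. T. Lengauer and R. E. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. *Journal of the ACM*, 29:1087–1130, 1982.
11. O. L. Mangasarian. Machine learning via polyhedral concave minimization. In *Applied Mathematics and Parallel Computing: Festschrift for Klaus Ritter*, pages 175–188. Physica-Verlag, 1996.
12. D. Papp. On the complexity of local search in unconstrained quadratic binary optimization. arXiv:math/0701184, 2007.
13. M. Tompa. Time-space tradeoffs for computing functions, using connectivity properties of their circuits. *Journal of Computer and System Sciences*, 20:118–132, 1980.
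14. A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45:596–616, 2011.
15. Y. Wang and W. Yin. Sparse signal reconstruction via iterative support detection. *SIAM Journal on Imaging Sciences*, 3:462–491, 2010.
16. Y.-B. Zhao and D. Li. Reweighted ℓ₁-minimization for sparse solutions to underdetermined linear systems. *SIAM Journal on Optimization*, 22:1065–1088, 2012.
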